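# The limits of fast randomized low-rank matrix approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Nyström method finds a rank-$r$ approximation to a dense $n\times n$ matrix in roughly $n^2+r^3$ operations, without the $nr^2$ term that other methods spend on orthogonalization. It is near-optimal in the Frobenius norm. However, it can lose a factor $\sqrt{n/r}$ in the spectral norm, and its output is left in three factors, none of them orthonormal. This work shows that in exact arithmetic these features are forced. We prove that (i) any randomized algorithm whose spectral error is within a factor $C\ll\sqrt{n/r}$ of optimal is, up to a factor $C^2\log(2C)$, as hard as multiplying an $r\times r$ matrix by an $r\times n$ matrix; (ii) so is any algorithm that returns an orthonormal basis or a two-factor rank decomposition; and (iii) the $r^3$ term is necessary in the same sense. In particular, spectral-norm accuracy is attainable at the cost of generalized Nyström if and only if the exponent of matrix multiplication is 2. The algorithms have unrestricted access to the matrix and may fail with probability $1/2$.

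## 1 Introduction

Most randomized algorithms for approximating $A\in\mathbb R^{n\times n}$ begin with the rangefinder of Halko, Martinsson and Tropp [HMT], which forms $L=AX$ for a random matrix $X$ with somewhat more than $r$ columns. With a fast trigonometric sketch this takes $O(n^2\log n)$ operations. With high probability it gives [HMT, BG]

$$\|A-\mathcal P_LA\|_F\lesssim\|A-A_r\|_F,\qquad \|A-\mathcal P_LA\|_2\lesssim\sqrt{n/r}\;\sigma_{r+1}(A).\tag{1}$$

Orthogonalizing $L$ costs a further $O(nr^2)$ operations, which can dominate everything else. Nakatsukasa [N] showed that this step can be dropped. The generalized Nyström (GN) approximant

$$\hat A=AX\,(Y^TAX)^\dagger\,Y^TA,$$

which goes back to [WLRT, CW, TYUC], can be kept in factored form and evaluated stably, and only the small core needs to be factorized. The resulting cost is $O(n^2\log n+r^3)$.

This speed has a price. GN has no orthonormal factor, and merging two of its factors brings back the $nr^2$ term. More seriously, the second bound in (1) is attained when the singular values have a long flat tail, as they do for noisy data. The standard remedies, subspace iteration and block Krylov methods [HMT, MM], are much more expensive than GN. This raises three questions:

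- Can any algorithm achieve spectral error $O(\sigma_{r+1})$ at the cost of GN?
- Can it return two factors, or an orthonormal basis, at that cost?
- Can the $r^3$ term be removed?

We show that each of these would require a correspondingly fast algorithm for matrix multiplication. The first question is the hardest. It concerns a coarse approximation that needs to be right only half of the time, so there is no algebraic identity for the output to satisfy. Our main tool converts an arbitrary arithmetic computation into a linear sketch of a Schur complement, to which a statistical argument applies.

*Notation.* $A_r$ is the rank-$r$ truncated SVD of $A$, and $\mathcal P_L$ is the orthogonal projector onto the range of $L$. We write $L_I$ for the rows of $L$ indexed by $I$, $\mathrm{Id}$ for the identity, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A Gaussian matrix has independent $N(0,1)$ entries, and a *flat* is an affine subspace. We treat square matrices. Padding with zeros gives the same lower bounds for $m\times n$ matrices with $m\ge n$.

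## 2 Main results

### 2.1 The cost of an algorithm

We use computation trees over $\mathbb R$ [BCS]. A tree is a finite program built from affine combinations with real constant coefficients, products, reciprocals, square roots, and branches on the sign of a computed value. It never divides by zero or takes the root of a negative number. Its **cost** is the largest number of products, reciprocals and square roots on a path.

A randomized algorithm of cost $T$ is a random tree of cost at most $T$, with the usual measurability. Its random numbers are constants of the tree. Thus all linear sketches of $A$ are free, as are all comparisons. A lower bound on the cost is also a lower bound on the total number of operations, and on the work that remains after any amount of sketching.

Let $\mu(a,b,c)$ be the complex border rank of the multiplication of an $a\times b$ matrix by a $b\times c$ matrix. This is the least $\beta$ such that the trilinear form $\operatorname{tr}(XYZ)$ of that format is a limit of sums of $\beta$ products of three linear forms. It is symmetric in $a,b,c$ and at most the schoolbook count $abc$, and it has the same exponent as the arithmetic cost of the product. In particular [BCS, Ch. 15],

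$$\mu(a,b,c)\ge(abc)^{\omega/3},\tag{2}$$

where $\omega$ is the exponent of matrix multiplication. A recent preprint [O] gives $\omega\le9/4$. Whether $\omega=2$ is open.

### 2.2 Lower bounds

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. Let $2\le r\le s$, $C\ge1$ and $Cs\le c\sqrt{nr}$. Suppose that for every $A\in\mathbb R^{n\times n}$, a randomized algorithm of cost $T$ returns a matrix $L$ with at most $s$ columns such that, with probability at least $1/2$,*

$$\|A-\mathcal P_LA\|_2\le C\,\sigma_{r+1}(A).\tag{3}$$

*Then*

$$T\ge\frac{c\,\mu(r,r,n)}{C^2\log(2C)}.$$

The algorithm need not orthogonalize $L$ or compute a second factor. The theorem therefore covers every method whose approximant has an explicit left factor, including GN, CUR, column selection and the randomized SVD.

For $s=2r$ the hypothesis reads $C\lesssim\sqrt{n/r}$. This is sharp, because a Gaussian sketch $L=AX$ has cost zero and achieves $C=O(\sqrt{n/r})$ [HMT, Thm. 10.6]. For constant $C$, the lower bound is matched by $O(\log n)$ products of format $(r,r,n)$; see Section 4.5.

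With fast matrix multiplication, GN attains constant-factor Frobenius error in $(n^2+r^\omega)n^{o(1)}$ operations [N, DGR]. We obtain a dichotomy.

**Corollary 2.1.** *One can achieve (3) for all $r$, with $C=n^{o(1)}$ and $s=rn^{o(1)}$, in $(n^2+r^\omega)n^{o(1)}$ operations if and only if $\omega=2$.*

**Proof.** If $\omega=2$, use $O(\log n)$ steps of subspace iteration [HMT, Cor. 10.10]. If $\omega>2$, take $r=\lceil n^{2/\omega}\rceil$. The budget is then $n^{2+o(1)}$, whereas Theorem 2.1 and (2) require $n^{(\omega+4)/3-o(1)}$. □

The gap is wider for the rangefinder alone. Take $s=rn^{o(1)}$, and let $r=n^{1-o(1)}$ be small enough for the theorem to apply. Finding an approximate range then takes $n^{2+o(1)}$ operations in the Frobenius norm and $n^{\omega\pm o(1)}$ in the spectral norm.

The next two theorems concern the form of the output. They assume only that matrices of rank $r$ are recovered exactly, which follows from a relative error bound in any norm.

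**Theorem 2.2.** *Let $2\le r\le s\le n/8$. Suppose that for every $A\in\mathbb R^{n\times n}$ of rank $r$, a randomized algorithm returns, with probability at least $1/2$,*

*(a) matrices $L\in\mathbb R^{n\times r}$ and $R\in\mathbb R^{r\times n}$ with $A=LR$.*

*Then its cost is $\Omega(\mu(r,r,n))$. The same holds if it instead returns*

*(b) a matrix $Q$ with at most $s$ orthonormal columns and $A=QQ^TA$.*

**Theorem 2.3.** *Let $r\le s<n$. Suppose that for every $A\in\mathbb R^{n\times n}$ of rank at most $r$, a randomized algorithm without square roots returns $L,W,R$ with $W$ of size at most $s\times s$, and that $A=LWR$ with probability at least $1/2$. Then it takes $\Omega(n^2+\mu(r,r,r))$ steps, counting every binary operation and every entry read.*

Both are attained up to factors $n^{o(1)}$, apart from the $n^2$ operations needed for sketching: Theorem 2.3 by GN, and Theorem 2.2 by merging or orthogonalizing its factors. They confirm two expectations expressed in [N, §§2.2–2.3].

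We stress the scope of these results. They concern exact real arithmetic and operation counts that are bounded independently of the entries of $A$, which is the setting of (1). The hard matrices for Theorem 2.1 have $\sigma_1/\sigma_{r+1}\to\infty$. We claim nothing about bit complexity, or about algorithms whose cost grows with this ratio. We also leave open whether the larger total count $n^2r$ of subspace iteration is necessary.

### 2.3 Related studies

Block Krylov iteration achieves (3) with $O(\log n)$ products by $A$ and $A^T$ [MM]. Chenakkod and Dereziński [CD] trade accuracy for speed by iterating on a sketch. Woodruff [W] asked whether (3) is possible in $O(\mathrm{nnz}(A))+n\,\mathrm{poly}(r)$ operations. Theorem 2.1 limits the last term but does not exclude it. For a current survey see [EKN].

Earlier lower bounds for spectral approximation restrict how $A$ is accessed, either to matrix-vector products [SER, BN] or to linear measurements [LW, KW]. We borrow the spiked Gaussian model from that literature. With unrestricted access, Musco et al. [MNSUW] reduce triangle detection to high-precision estimation of spectral sums. To our knowledge, no hardness result was known for randomized constant-factor spectral approximation.

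The use of derivatives to find matrix multiplication inside a computation is due to Strassen and to Baur and Strassen [BS]. Bürgisser, Karpinski and Lickteig [BKL] showed that computing a kernel or diagonalizing a quadratic form is as hard as square matrix multiplication. Theorem 2.2 is a rectangular result of their type. Andrews [A], building on [AF], proved the same for every nonzero polynomial that vanishes on low-rank matrices, and Theorem 2.3 is a short consequence of his result. All of these works concern exact problems.

We use two further classical ideas. The fibers of a degenerate gradient map are flat [HN], and border rank problems can be degenerated to Borel-fixed subspaces, as in [LM].

## 3 Key facts

Since $4uv=(u+v)^2-(u-v)^2$, we may assume that a path of cost $T$ has at most $2T$ nonlinear instructions. Each has the form $f(u)$, where $f$ is the square, the reciprocal or the square root.

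Suppose that near some point of an affine space of inputs, the tree follows a fixed path and all its values are analytic. Values that vanish identically are treated as constants. Let $\partial_1,\partial_2,\partial_3$ denote derivatives at that point, in directions ranging over linear spaces $\mathcal V_1,\mathcal V_2,\mathcal V_3$. Let $\mathcal B_{ij}$ be the span of the at most $2T$ bilinear forms $\partial_iu\,\partial_ju$, where $u$ is the argument of a nonlinear instruction. Put

$$\mathcal S=\mathcal V_1^*\otimes\mathcal B_{23}+\mathcal V_2^*\otimes\mathcal B_{13}+\mathcal V_3^*\otimes\mathcal B_{12}.$$

**Lemma 3.1.** *Every value $g$ on the path satisfies $\partial_{ij}g\in\mathcal B_{ij}$ and $\partial_{123}g\in\mathcal S$. Every element of $\mathcal S$ has tensor rank at most $6T$. Every bilinear map with coordinates in $\mathcal B_{12}$ has tensor rank at most $2T$.*

**Proof.** The first claim holds for the inputs and is preserved by affine combinations. It is preserved by nonlinear instructions because

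$$\partial_{12}f(u)=f'\,\partial_{12}u+f''\,\partial_1u\,\partial_2u,$$

$$\partial_{123}f(u)=f'\,\partial_{123}u+f''\,(\partial_1u\,\partial_{23}u+\partial_2u\,\partial_{13}u+\partial_3u\,\partial_{12}u)+f'''\,\partial_1u\,\partial_2u\,\partial_3u.$$

The rank bounds follow by expanding in the generators of the $\mathcal B_{ij}$. □

The second fact says that a fixed fraction of a matrix product is as hard as the whole.

**Lemma 3.2.** *Suppose that $\operatorname{tr}(XYZ)$, of format $(a,b,c)$, has border rank at most $\beta$ when $X$ is restricted to a subspace of dimension at least $\epsilon ab$, where $0<\epsilon\le1$. Then $\mu(a,b,c)=O(\beta\epsilon^{-1}\log(2/\epsilon))$.*

**Proof.** The subspaces of the given dimension with this property form a closed subvariety of a complex Grassmannian. It is invariant under $X\mapsto PXQ$ for invertible $P,Q$. By Borel's fixed point theorem, it contains a subspace invariant under all upper triangular $P$ and lower triangular $Q$. Such a subspace is spanned by the matrix units in a Young diagram.

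Let the largest rectangle in the diagram be $a'\times b'$, with $a'b'=\tau ab$. Scaled to the unit square, the diagram lies under the curve $xy=\tau$. Hence $\epsilon\le\tau(1+\ln(1/\tau))$, which gives $1/\tau=O(\epsilon^{-1}\log(2/\epsilon))$. Finally $\mu(a',b',c)\le\beta$, and tiling gives $\mu(a,b,c)\le4\beta/\tau$. □

By symmetry, the lemma also applies when $Y$ or $Z$ is restricted.

## 4 Accuracy in the spectral norm

### 4.1 The hard matrices

Put $k=\lfloor r/2\rfloor$ and $p=n-k$. For $x=(U,V,E)\in\mathbb R^{p\times k}\times\mathbb R^{k\times p}\times\mathbb R^{p\times p}$ and $\delta>0$, let

$$A(x,\delta)=\begin{bmatrix}\mathrm{Id}&V\\U&UV+\delta E\end{bmatrix}.\tag{4}$$

We shall take $E$ to be a rank-$k$ signal plus noise, and let $\delta\to0$. To find the signal, an algorithm must learn about $nr/C^2$ linear functionals of $E$. To learn a functional of $E$, it must in effect evaluate that functional on $UV$. The work lies in making this precise for an arbitrary program.

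Fix a tree of cost at most $T$, and a set $I$ of $d\ge k$ rows among the last $p$. Write $\delta=t^{2^T}$.

A *germ* at $x_0$ is a function $t^\nu u(x,t)$, where $\nu\in\mathbb Z$ and $u$ is real analytic near $(x_0,0)$. For a nonzero germ we choose $\nu$ so that the *leading coefficient* $\alpha=u(\cdot,0)$ is not identically zero. A germ is *regular* if it is zero or $\alpha(x_0)\ne0$.

Sums and products of germs are germs. A nonzero regular germ has constant sign for $x$ near $x_0$ and small $t>0$, and its reciprocal is a germ. If it is positive, its square root is a germ too. Indeed, after $i<T$ square roots all values are functions of $t^{2^{T-i}}$, so $\nu$ is even. We can therefore run the tree on (4) with germs in place of numbers, for as long as the values are regular.

Suppose the run ends with output $L$. Among the largest column sets $J$ for which the germ

$$g_0=\det(L_{IJ}^TL_{IJ})$$

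is nonzero, take the lexicographically first. We call $x_0$ a *regular point* if all values on the path, and $g_0$, are regular.

The regular points form an open set whose complement has measure zero. This follows by induction along the tree: locally, each new value fails to be regular only on the zero set of a nonzero analytic function.

At a regular point and for small $t$,

$$\mathcal P_{L_I}=L_{IJ}\operatorname{adj}(L_{IJ}^TL_{IJ})L_{IJ}^T/g_0.\tag{5}$$

This is a bounded matrix of germs. It therefore has a limit $P_I(x)$ as $t\to0$, which is an orthogonal projector of rank at most $s$.

### 4.2 A computation is a sketch

Let $g_1,g_2,\dots$ be the values of the instructions of the tree, set to zero if not executed. We may assume that every quantity tested, inverted or square-rooted is one of these. Write $g_j=t^{\nu_j}u_j$ with leading coefficient $\alpha_j$, taking $\nu_j=0$ and $u_j=\alpha_j=0$ for a zero germ.

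Fix $U,V$ such that $(U,V,E)$ is regular for almost every $E$. Introduce auxiliary variables $\lambda_j$, and define

$$\Phi(w)=\sum_{j\ge0}\lambda_j\,\alpha_j(U,V,E),\qquad w=(E,\lambda).$$

Let $\mathcal O$ be the set of $w$ at which $(U,V,E)$ is regular and $\nabla^2\Phi$ has locally constant rank. It is open and has full measure. For $w\in\mathcal O$ put

$$\Lambda(w)=w+\ker\nabla^2\Phi(w),\qquad \mathcal N(w)=\{E\text{-components of vectors in }\operatorname{range}\nabla^2\Phi(w)\}.$$

The Hessian is symmetric, so fixing $\lambda$ within $\Lambda(w)$ leaves the flat $E+\mathcal N(w)^\perp$. We think of $\mathcal N(w)$ as the space of functionals of $E$ that the algorithm has measured. The first lemma justifies this.

**Lemma 4.1.** *The flats $\Lambda(w)$ partition $\mathcal O$, and $P_I$ is constant on each of them. If $w$ and further random variables have a joint density, then their conditional law given $\Lambda(w)=\Lambda$ is obtained by restricting that density to $w\in\Lambda$ and normalizing.*

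**Proof.** *Step 1: local flatness.* Fix $w_0\in\mathcal O$. By the constant rank theorem, near $w_0$ the image of $\nabla\Phi$ is a manifold with tangent spaces $\operatorname{range}\nabla^2\Phi$, and the fibers are manifolds with tangent spaces $\ker\nabla^2\Phi$. The range is constant along a fiber. By symmetry so is the kernel, and hence the fiber is an open piece of a flat. Thus $\nabla\Phi$ is constant on $\Lambda(w_0)$ near $w_0$. In particular, so is each $\alpha_j=\partial\Phi/\partial\lambda_j$.

*Step 2: continuation.* Let $\mathcal F$ be the complex flat of points $(U,V,E)$ with $(E,\lambda)$ in the complexification of $\Lambda(w_0)$ for some $\lambda$. We claim that for each value on the path, and for $g_0$:

- $u_j$ extends holomorphically, in all the variables $(x,t)$, to a neighborhood of $\mathcal F\times\{0\}$;
- its Taylor coefficients in $t$ restrict to polynomials on $\mathcal F$.

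This holds for the entries of (4), and sums and products preserve it. Coefficients that vanish identically near the starting point continue to vanish, by the identity theorem, so the exponent $\nu_j$ does not change. For the same reason, Step 1 shows that $\alpha_j$ is constant on all of $\mathcal F$. For a nonzero germ this constant is nonzero. The binomial series then shows that reciprocals and square roots also preserve both properties. The claim follows by induction.

Consequently every real point of $\mathcal F$ is regular, with the same path and the same set $J$. Near it, $\Phi$ agrees with its continuation. By (5), $P_I$ is a polynomial on the real part of $\mathcal F$. It is bounded there, so it is constant.

*Step 3: volume.* Let $K=\ker\nabla^2\Phi(w_0)$. For small $\xi\in K^\perp$, the kernel at $w_0+\xi$ is the graph of a linear map $\Gamma(\xi):K\to K^\perp$ that is analytic in $\xi$. Define

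$$\Psi(\xi,z)=w_0+\xi+z+\Gamma(\xi)z,\qquad z\in K.$$

Its Jacobian determinant is $\det\Delta(\xi,z)$, where $\Delta=\mathrm{Id}+\partial_\xi(\Gamma(\xi)z)$ acts on $K^\perp$ and is affine in $z$.

For small $z$, Step 1 gives $\nabla\Phi(\Psi(\xi,z))=\nabla\Phi(w_0+\xi)$. Differentiating in $\xi$, we obtain

$$\nabla^2\Phi(\Psi(\xi,z))\,\Delta(\xi,z)\,\dot\xi=\nabla^2\Phi(w_0+\xi)\,\dot\xi,\qquad \dot\xi\in K^\perp.\tag{6}$$

By Step 2, applied at $w_0+\xi$, this identity extends to all complex $z$. Its right-hand side is injective in $\dot\xi$. Hence the polynomial $z\mapsto\det\Delta(\xi,z)$ has no complex zero. It is therefore constant, and equal to its value 1 at $z=0$.

Equation (6) also shows that the Hessian has rank at least $\dim K^\perp$ along the flat. Its larger minors vanish near the flat, by continuation. Thus $\Lambda(w_0+\xi)\subset\mathcal O$. Since $\nabla\Phi$ is constant on this flat, the kernel of the Hessian at each of its points is the direction space of the flat. This proves that the flats partition $\mathcal O$.

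It follows that $\Psi$ is injective. So it is a volume-preserving diffeomorphism onto an open union of flats. In these coordinates the flats are the sets $\xi=\text{const}$, and $z$ is an affine coordinate on each. Countably many such unions cover $\mathcal O$, and the last assertion follows from Fubini's theorem. □

The complex continuation in Step 3 is essential. Space can be partitioned into real flats that twist, and conditioning on such a flat introduces a Jacobian factor.

The second lemma shows that measurements have to be paid for.

**Lemma 4.2.** *For every $w\in\mathcal O$ there is a subspace $\mathcal N'\subseteq\mathcal N(w)$, of codimension at most $ds+1$, such that the trilinear form*

$$(\dot U,\dot V,N)\mapsto\langle N,\dot U\dot V\rangle,\qquad N\in\mathcal N',$$

*has border rank at most $6T$.*

**Proof.** Fix a small $t>0$. We differentiate with respect to the input matrix at $A(x,\delta)$, in the three directions

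$$\begin{bmatrix}0&0\\\dot U&\dot UV\end{bmatrix},\qquad\begin{bmatrix}0&\dot V\\0&U\dot V\end{bmatrix},\qquad\begin{bmatrix}0&0\\0&\delta\dot E\end{bmatrix}.$$

Adding multiples $\eta_1,\eta_2,\eta_3$ of these to the input changes $x$ to

$$\big(U+\eta_1\dot U,\ \ V+\eta_2\dot V,\ \ E+\eta_3\dot E-\eta_1\eta_2\,\dot U\dot V/\delta\big).$$

Writing $\mathrm D$ for derivatives in $x$, we get

$$t^{-\nu_j}\partial_{12}g_j=\mathrm D^2u_j(\dot U,\dot V)-\delta^{-1}\mathrm D_Eu_j(\dot U\dot V),$$

$$t^{-\nu_j}\partial_{123}g_j=\mathrm D^3u_j(\dot U,\dot V,\dot E)-\delta^{-1}\mathrm D_E^2u_j(\dot E,\dot U\dot V).$$

The derivatives of $u_j$ converge to those of $\alpha_j$ as $t\to0$. Therefore, with $\dot w=(\dot E,\dot\lambda)$,

$$\Theta_t(\dot U,\dot V,\dot w):=-\delta\sum_{j\ge0}t^{-\nu_j}\big(\lambda_j\,\partial_{123}g_j+\dot\lambda_j\,\partial_{12}g_j\big)\ \longrightarrow\ \big\langle[\nabla^2\Phi(w)\dot w]_E,\ \dot U\dot V\big\rangle.\tag{7}$$

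By Lemma 3.1, with $\dot w$ as the third argument, the terms with $j\ge1$ lie in $\mathcal S$.

The remaining value $g_0$ is not computed by the tree, but it is a polynomial $\chi(L_I)$ in at most $ds$ computed values. By the chain rule and Lemma 3.1, $\partial_{123}g_0$ lies in $\mathcal S$ except for the term $\chi'''(\partial_1L_I,\partial_2L_I,\partial_3L_I)$. Hence $\Theta_t$ has rank at most $6T$ when $\dot w$ is restricted to

$$\mathcal W_t=\{\dot w:\ \partial_3L_I=0,\ \dot\lambda_0=0\},$$

a subspace of codimension at most $ds+1$.

Choose a sequence $t\to0$ along which orthonormal bases of $\mathcal W_t$ converge, with limiting span $\mathcal W$. By (7), the space $\mathcal N'=\{[\nabla^2\Phi(w)\dot w]_E:\dot w\in\mathcal W\}$ has the required properties. □

The loss $ds+1$ is the reason for looking at only a few rows of $L$ at a time. The whole of $L=AX$ does reveal on the order of $ns$ functionals of $E$, at no cost.

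### 4.3 A small sketch misses the signal

Now let

$$E=G+\theta FH^T,\tag{8}$$

where $G\in\mathbb R^{p\times p}$ and $F,H\in\mathbb R^{p\times k}$ are independent Gaussian matrices and $\theta>0$.

**Lemma 4.3.** *Suppose that $\dim\{Y^TN:N\in\mathcal N(w)\}\le D$ for all $w\in\mathcal O$ and all $Y\in\mathbb R^{p\times k}$. Then*

$$\mathbb E\|P_IF_I\|_F^2\le sk+3\theta^2dD.$$

**Proof.** Take $\lambda$ Gaussian and independent of $(G,F,H)$, and condition on $\mathcal D=(\Lambda(w),\lambda)$. This determines $P_I$, the orthogonal projector $\Pi$ onto $\mathcal N(w)$, and $\Pi E$. Apply Lemma 4.1, fix $\lambda$, and integrate over $E+\mathcal N(w)^\perp$. We find that, given $\mathcal D$, the density of $(F,H)$ is proportional to

$$\exp\Big(-\tfrac12\|F\|_F^2-\tfrac12\|H\|_F^2-\tfrac12\|\Pi(E-\theta FH^T)\|_F^2\Big).\tag{9}$$

*The right factor is mostly unknown.* Given $(\mathcal D,F)$, the matrix $H$ is normally distributed, with some mean $\bar H$ and covariance $\Sigma_H=(\mathrm{Id}+\mathcal T_F^*\mathcal T_F)^{-1}$. Here $\mathcal T_F(H)=\theta\,\Pi(FH^T)$. The adjoint of this map sends $N\in\mathcal N(w)$ to $\theta N^TF$, so its rank is at most $D$. The law of total variance gives

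$$\mathbb E\|\bar H\|_F^2=\mathbb E\operatorname{tr}(\mathrm{Id}-\Sigma_H)\le D.$$

*Hence the measurements are poorly aligned with it.* Define the symmetric matrix $M$, a function of $\mathcal D$, by

$$v^TMv=\sum_{i\in I}\|\Pi(e_iv^T)\|_F^2.$$

Then $0\preceq M\preceq d\,\mathrm{Id}$. If $\Pi_I$ is the projector onto the matrices supported on the rows $I$, then

$$\operatorname{tr}M=\operatorname{tr}(\Pi_I\Pi)\le\operatorname{rank}(\Pi_I\Pi)\le\lceil d/k\rceil D\le2dD/k.$$

Here we split $I$ into groups of at most $k$ rows and applied the hypothesis to each. Since $\Sigma_H\preceq\mathrm{Id}$,

$$\mathbb E\operatorname{tr}(H^TMH)\le d\,\mathbb E\|\bar H\|_F^2+k\,\mathbb E\operatorname{tr}M\le3dD.$$

*Hence $F_I$ is mostly unknown.* By (9), given $(\mathcal D,H)$, the matrix $F$ is normally distributed, with some mean $\bar F$ and covariance $\Sigma_F=(\mathrm{Id}+\mathcal T_H^*\mathcal T_H)^{-1}$. Here $\mathcal T_H(F)=\theta\,\Pi(FH^T)$. Let $\operatorname{tr}_I$ denote the trace over the coordinates of $F_I$. Since $\mathrm{Id}-\Sigma_F\preceq\mathcal T_H^*\mathcal T_H$,

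$$\mathbb E\|\bar F_I\|_F^2=\mathbb E\operatorname{tr}_I(\mathrm{Id}-\Sigma_F)\le\mathbb E\operatorname{tr}_I(\mathcal T_H^*\mathcal T_H)=\theta^2\,\mathbb E\operatorname{tr}(H^TMH)\le3\theta^2dD.$$

Finally, $P_I$ is determined by $\mathcal D$ and has rank at most $s$, and $\Sigma_F\preceq\mathrm{Id}$. Therefore $\mathbb E\|P_IF_I\|_F^2\le\mathbb E\|\bar F_I\|_F^2+sk$. □

### 4.4 Proof of Theorem 2.1

The hypotheses imply $s\le c^2n$, so for small $c$ we have $p\ge100s$. Partition the last $p$ rows into blocks $I$ of sizes between $100s$ and $200s$. Draw $E$ from (8) with

$$\theta=30C/\sqrt p.$$

Draw $(U,V)$ independently, from any density supported on $\|V\|_2\le1$.

For each integer $j\ge1$, the algorithm succeeds on $A(x,1/j)$ with probability at least $1/2$. By Fatou's lemma, it succeeds for infinitely many $j$ with probability at least $1/2$. By Fubini's theorem, we can fix the tree and $(U,V)$ so that this remains true over $(G,F,H)$, and so that almost every $E$ is regular for every block.

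By standard Gaussian estimates [HMT, §10.1] and Chebyshev's inequality, the following hold together with probability at least $3/4$:

$$\|G\|_2\le3\sqrt p,\qquad\sigma_k(H)\ge\sqrt p/2,\qquad\|F\|_F^2\ge\tfrac34pk.$$

So with probability at least $1/4$, these bounds hold and the algorithm succeeds for arbitrarily small $\delta$. Consider such a $\delta$. The matrix (4) is within $\delta\|G\|_2$ of a matrix of rank at most $2k\le r$. Moreover,

$$A\begin{bmatrix}-V\\\mathrm{Id}\end{bmatrix}=\begin{bmatrix}0\\\delta E\end{bmatrix}.$$

Hence (3) gives $\big\|(\mathrm{Id}-\mathcal P_L)\big[\begin{smallmatrix}0\\E\end{smallmatrix}\big]\big\|_2\le\sqrt2\,C\|G\|_2$, and so

$$\Big\|(\mathrm{Id}-\mathcal P_L)\begin{bmatrix}0\\F\end{bmatrix}\Big\|_2\le\frac{(\sqrt2C+1)\|G\|_2}{\theta\,\sigma_k(H)}\le\frac{15C}{\theta}=\frac{\sqrt p}{2}.$$

Restricting to the blocks gives $\sum_I\|(\mathrm{Id}-\mathcal P_{L_I})F_I\|_F^2\le pk/4$. Letting $\delta\to0$, we obtain $\sum_I\|P_IF_I\|_F^2\ge pk/2$. It follows that

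$$\mathbb E\sum_I\|P_IF_I\|_F^2\ge pk/8.$$

Let $D$ be the maximum of $\dim\{Y^TN:N\in\mathcal N(w)\}$ over all blocks, all $w$ and all $Y\in\mathbb R^{p\times k}$. Summing Lemma 4.3 over the blocks gives

$$\frac{pk}{8}\le\frac{pk}{100}+3\theta^2pD,\qquad\text{so}\qquad D\ge\frac{pk}{27000\,C^2}.$$

Take a block, a point $w$ and a matrix $Y$ attaining $D$, and let $\mathcal N'$ be given by Lemma 4.2. Its codimension is at most $200s^2+1\le201c^2nr/C^2$, which is at most $D/2$ for small $c$. Thus $Y^T\mathcal N'$ is a subspace of $\mathbb R^{k\times p}$ of dimension at least $pk/(54000C^2)$.

Substituting $\dot U=YB$ with $B\in\mathbb R^{k\times k}$ turns the form in Lemma 4.2 into $\langle Y^TN,B\dot V\rangle$. This is matrix multiplication of format $(k,k,p)$, with one argument restricted to $Y^T\mathcal N'$. Lemma 3.2 gives $\mu(k,k,p)=O(TC^2\log(2C))$. Since $r\le3k$ and $n\le2p$, we have $\mu(r,r,n)\le18\,\mu(k,k,p)$. This completes the proof. □

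### 4.5 Sharpness

No larger lower bound is possible in our cost measure. The following algorithm exploits the free operations and is not meant for practical use.

**Proposition 4.1.** *For $2\le r\le n/8$, one can achieve (3) with $s=8r$ and $C=2$ at the cost of $O(\log n)$ matrix products of format $(r,r,n)$ and one pseudoinverse of size $3r\times2r$.*

**Proof.** Write $\sigma=\sigma_{r+1}(A)$. Let $B=A-AX_0(Y^TAX_0)^\dagger Y^TA$ be the GN residual, where $X_0$ and $Y$ are Gaussian with $2r$ and $3r$ columns. Then $\sigma_{3r+1}(B)\le\sigma$. By [TYUC, Thm. 4.3], with probability $0.9$ we have $\|B\|_2\le\kappa\sigma$ for some $\kappa=O(\sqrt n)$.

Let $X$ be Gaussian with $6r$ columns, and put $B'=(BB^T)^qB$. Compute $B'X$ one factor at a time. Before each step, scale the iterate by its largest entry and round it to a fixed finite grid by branching. The rounded iterate is a constant of the tree, so its product with $A$ or $A^T$ is free. The rest of the step, including undoing the scaling, takes $O(1)$ products of the stated format. For a fine enough grid, the result $Z$ satisfies

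$$\|Z-B'X\|_2\le(\|B\|_2/\kappa)^{2q+1}\|X\|_2.$$

Let $V_1$ hold the leading $3r$ right singular vectors of $B$. With probability $0.9$ over $X$,

$$\|B'-Z(V_1^TX)^\dagger V_1^T\|_2\le\sigma^{2q+1}\big(1+2\|X\|_2\|(V_1^TX)^\dagger\|_2\big)=O(\sqrt n)\,\sigma^{2q+1}.$$

By [HMT, Prop. 8.6], $\|(\mathrm{Id}-\mathcal P_Z)B\|_2\le\|(\mathrm{Id}-\mathcal P_Z)B'\|_2^{1/(2q+1)}$. This is at most $2\sigma$ for some $q=O(\log n)$. Return $L=[AX_0,\ Z]$. □

## 5 The cost of the factors

### 5.1 Two factors, or an orthonormal basis

**Proof of Theorem 2.2.** In part (a) we draw $A=FH^T$, and in part (b) we draw $A=[Y,\ 0]$, where $F,H,Y\in\mathbb R^{n\times r}$ are Gaussian. Fix a tree that succeeds with positive probability. As in Section 4.1, almost every parameter value has a neighborhood on which the path is fixed and all values are analytic. On some connected neighborhood of this kind, the tree succeeds on a set of positive measure. The required identities then hold throughout that neighborhood, by analyticity. We differentiate them at one of its points.

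(a) Changes of basis are free, so we may assume that at this point $L=\big[\begin{smallmatrix}\mathrm{Id}\\0\end{smallmatrix}\big]$ and $R=[\mathrm{Id},\ 0]$. Partition $L=\big[\begin{smallmatrix}L_1\\L_2\end{smallmatrix}\big]$, $R=[R_1,\ R_2]$ and $A$ accordingly. Let $\partial_1$ be the derivative in a direction $\dot A_{11}$, and put $\phi(\dot A_{11})=\partial_1L_1$ and $\psi(\dot A_{11})=\partial_1R_1$. From $L_1R_1=A_{11}$ we get

$$\phi(\dot A_{11})+\psi(\dot A_{11})=\dot A_{11}.$$

So one of the linear maps $\phi,\psi$ has rank at least $r^2/2$. By transposing if necessary, assume that it is $\phi$.

Perturbing $A_{11}$ and $A_{12}$ together keeps the rank equal to $r$. Let $\partial_2$ be the derivative in a direction $\dot A_{12}$. From $L_1R_2=A_{12}$ we get $\partial_1R_2=0$, $\partial_2R_2=\dot A_{12}$, and

$$\phi(\dot A_{11})\,\dot A_{12}=-\partial_{12}R_2.$$

By Lemma 3.1 this bilinear map has rank at most $2T$. Lemma 3.2 gives $\mu(r,r,n-r)=O(T)$.

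(b) Write $Y=QW$ with $W=Q^TY$, and let $k=\lfloor r/2\rfloor$. Take directions $\dot Y_1=[B_1,\ 0]$ and $\dot Y_2=[0,\ B_2]$ with $B_1,B_2\in\mathbb R^{n\times k}$. Restrict $B_1$ by $Q^TB_1=0$ and $\partial_1W=0$. These are at most $sk+sr\le nk/2$ linear conditions. Then

$$(\partial_1Q)W=\dot Y_1,\qquad(\partial_2Q)W=\dot Y_2-Q\,\partial_2W.$$

Differentiate $Q^TQ=\mathrm{Id}$ in both directions, and multiply by $W^T$ on the left and $W$ on the right. This gives

$$\dot Y_1^T\dot Y_2+\dot Y_2^T\dot Y_1=-W^T\big(Q^T\partial_{12}Q+(\partial_{12}Q)^TQ\big)W.$$

An off-diagonal block of the left-hand side is $B_1^TB_2$, and the entries of the right-hand side lie in $\mathcal B_{12}$. Lemma 3.2 gives $\mu(k,n,k)=O(T)$.

In both cases, tiling gives $\mu(r,r,n)=O(T)$. □

### 5.2 The core matrix

We use the following result of Andrews [A, §3]. A nonzero polynomial in the entries of $A$ that vanishes on all matrices of rank at most $r$ requires $\Omega(\mu(r,r,r))$ multiplications in any division-free circuit.

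**Proof of Theorem 2.3.** Let $S$ bound the number of steps. If entry $(i,j)$ is not read on the input 0, then the output is the same for the four inputs $\tau e_ie_j^T$, $\tau=1,\dots,4$, and it is correct for at most one of them. Each entry must therefore be read with probability at least $1/4$. Hence $S\ge n^2/4$.

Now draw $A=FH^T$ with $F,H\in\mathbb R^{n\times r}$ Gaussian. Fix a tree and a path that is followed, and gives a correct output, with positive probability. Along this path, carry the numerator and denominator of each value as polynomials in the entries of $A$. This takes $O(S)$ multiplications, and the denominators are nonzero at inputs that follow the path.

The matrix of rational functions $LWR$ has rank at most $s<n$, so some entry of $A-LWR$ is not identically zero. Its numerator $f$ can be computed with $O(S+s^2)=O(S)$ multiplications. The polynomial $f(FH^T)$ vanishes on a set of positive measure, and hence identically. By Andrews's result, $S=\Omega(\mu(r,r,r))$. □
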